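# On the Cost of Evaluating a Kernel Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a Gaussian kernel expansion with $n$ terms can be evaluated in time $O(n^{1-\varepsilon})$, to any inverse polynomial accuracy, whenever the dimension is $O(\log n)$. The points, the weights and the bandwidth are arbitrary. The proof approximates the exponential kernel by a low rank part plus a sparse part whose entries can be listed quickly. It follows that regularized kernel least squares can be solved to the same accuracy in subquadratic time, even when no sample can be dropped from the dictionary. Applied to an imaginary exponent, the same decomposition solves MAX-3-SAT, and even MAX-5-SAT, on $N$ variables in time $O((2-\varepsilon)^N)$.

## 1. Introduction

A kernel regressor is a sum $f(x)=\sum_y \alpha_y k(x,y)$ over a *dictionary* of stored points. Evaluating such sums dominates the cost of prediction and of iterative training, and the usual remedy is to keep the dictionary small. Online kernel sparsification (OKS; Engel et al., 2004) admits a sample only if it lies far from the span of those already admitted. Sun et al. (2012) bounded the size of this dictionary in terms of the covariance spectrum, in part to estimate the cost of kernel least squares (KLS).

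At a given sample size, however, there may be nothing to discard. Take $n$ random vertices of the cube in dimension $d=\lceil 40\ln n\rceil$. With high probability all Hamming distances lie in $[d/3,2d/3]$, so for a suitable bandwidth all off-diagonal Gaussian kernel values lie in $[n^{-4},n^{-2}]$. OKS then keeps every sample at any fixed threshold below 1. At entrywise accuracy $n^{-5}$, no entry of the Gram matrix is negligible, and every approximation has full rank.

Fast summation methods also fail in this regime. The fast Gauss transform (Greengard and Strain, 1991) is exponential in $d$. Polynomial approximation gives subquadratic time for $d=\Theta(\log n)$ when the squared diameter of the data, in units of the bandwidth, is a small enough multiple of $\log n$ (Aggarwal and Alman, 2022). This leaves a basic question:

> If the dictionary cannot be made small, must an accurate prediction still take time proportional to its size?

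We show that the answer is no in dimension $c\log n$, for *every* constant $c$. The argument has two steps:

1. We approximate the kernel $e^{\zeta\langle x,y\rangle}$, for real or complex $\zeta$, by a low rank kernel. The error is exponentially small outside an exponentially rare set of pairs, and those pairs can be listed without examining the others.

2. We handle the low rank part with features and correct the rare pairs one at a time. For real $\zeta$ this gives sublinear time prediction and subquadratic time KLS. For imaginary $\zeta$ it gives the exact distribution of the values of any Boolean polynomial of degree at most five with small integer coefficients.

The last consequence answers a question in exact algorithms. Williams (2005) solved MAX-2-SAT in time $O((2-\varepsilon)^N)$ and left MAX-3-SAT open. The best earlier bound we know for general MAX-3-SAT instances is $2^{N-N/\mathrm{polylog}\,N}$ (Alman et al., 2016).

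Section 2 proves the decomposition, and Section 3 derives the algorithms. Section 4 discusses the assumptions, the earlier ideas that we use, and what remains open.

## 2. A Decomposition of the Exponential Kernel

Fix an integer $\kappa\ge 12$ and a complex number $\zeta$ with $|\zeta|\le 25\kappa^4$. Let $\Lambda$ be large in terms of $\kappa$, and let $d\le\Lambda$. We approximate $e^{\zeta\langle x,y\rangle}$ on $[0,1]^d$ to relative error $e^{-\Lambda}$, using $e^{2\Lambda/\kappa}$ features.

Constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ may depend on $\kappa$. Until Section 3.3, we count real arithmetic operations, including the floor and exponential functions.

Set
$$h=\lceil 40\kappa\ln\kappa\rceil,\qquad L=2h,\qquad m=2\kappa L,$$
$$q=\lceil \Lambda/h\rceil,\qquad w=\lfloor q/(2L^2)\rfloor,\qquad s=\lceil\Lambda/m\rceil.$$
The first three parameters are constants, and the last three are proportional to $\Lambda$. Pad all vectors with zeros so that $d=ms$. For large $\Lambda$,
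$$d\le 2\Lambda,\qquad q\le 2\Lambda/h,\qquad w\ge \Lambda/(2L^3). \tag{1}$$
The choice of $h$ ensures
$$4\kappa\ln(9h^2)\le h,\qquad 100e^3\kappa^4h\,4^{-h}\le e^{-h}. \tag{2}$$
The first inequality holds because $9h^2\le\kappa^7$. The second holds because $h\ge 99\kappa$, so that $100e^3\kappa^4h\le h^5\le(4/e)^h$.

### 2.1. Reduction to a Constant Number of Digits

Write each $x\in[0,1]^d$ in binary as $x=\bar x+\hat x$, where
$$\bar x=\sum_{a=1}^L2^{-a}x^a,\qquad x^a\in\{0,1\}^d,\qquad \hat x\in[0,2^{-L}]^d .$$
We call $x^1,\dots,x^L$ the *digits* of $x$. For a pair $(x,y)$, define
$$S_{ab}=\langle x^a,y^b\rangle,\qquad \rho=\langle x,y\rangle-\langle\bar x,\bar y\rangle=\langle x,\hat y\rangle+\langle\hat x,\bar y\rangle .$$
Each $S_{ab}$ is an integer, and $0\le\rho\le 2d\,2^{-L}$. Let $T(t)=\sum_{j<q}t^j/j!$, and put
$$E(x,y)=T(\zeta\rho)\prod_{a,b=1}^L\exp\left(\zeta2^{-a-b}S_{ab}\right).$$
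The function $E$ is symmetric in $x$ and $y$.

**Lemma 1** *For all $x,y\in[0,1]^d$,*
$$\left|E(x,y)-e^{\zeta\langle x,y\rangle}\right|\le e^{-\Lambda}\left|e^{\zeta\langle x,y\rangle}\right|.$$

**Proof.** The product over $a,b$ equals $e^{\zeta\langle\bar x,\bar y\rangle}$. With $t=\zeta\rho$, the relative error is therefore
$$\frac{|T(t)-e^t|}{|e^t|}\le \frac{e^{2|t|}|t|^q}{q!}.$$
By (1) and $\Lambda\le hq$, we have $|t|\le\theta q$, where $\theta=100\kappa^4h4^{-h}\le1$. Since $q!\ge(q/e)^q$, the relative error is at most $(e^3\theta)^q$. By (2), this is at most $e^{-hq}\le e^{-\Lambda}$. ∎

### 2.2. Regular Pairs

Partition the coordinates uniformly at random into $m$ blocks of size $s$. This is the only random choice in this section. Let $S^j_{ab}$ be the contribution of block $j$ to $S_{ab}$. Call the pair $(x,y)$ *regular* if
$$\left|S^j_{ab}-S^1_{ab}\right|\le w/m\qquad\text{for all } j,a,b. \tag{3}$$

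**Lemma 2** *Let $\beta=1/(16mL^6)$. Any fixed pair is irregular with probability at most $2mL^2e^{-\beta\Lambda}$.*

**Proof.** Each $S^j_{ab}$ is a sum of $s$ values drawn without replacement from a population of zeros and ones. Its mean is $S_{ab}/m$ for every $j$. If (3) fails, one of these $mL^2$ sums differs from its mean by more than $t=w/(2m)$.

For such a sum, a deviation larger than $t$ has probability at most $2e^{-2t^2/s}$ (Hoeffding, 1963). By (1),
$$\frac{2t^2}{s}=\frac{w^2}{2md}\ge\frac{\Lambda}{16mL^6}.$$
A union bound completes the proof. ∎

Irregular pairs are also easy to find, because each condition in (3) involves only two blocks.

**Lemma 3** *A collection $Y$ of points can be stored, in time $\mathrm{poly}(\Lambda,\log|Y|)$ per insertion, so that the following holds. For any $x$, the points $y\in Y$ with $(x,y)$ irregular can be listed in time $(e^{2\Lambda/\kappa}+J)\,\mathrm{poly}(\Lambda,\log|Y|)$, where $J$ is their number.*

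**Proof.** Since $s=d/m\le\Lambda/(\kappa L)$, the number of digit patterns on one block is
$$2^{Ls}\le e^{\Lambda/\kappa}. \tag{4}$$
For each $j\ge2$, sort $Y$ into buckets according to the digits on blocks $1$ and $j$. There are at most $e^{2\Lambda/\kappa}$ buckets for each $j$.

Given $x$, whether (3) fails at $j$ depends only on the bucket containing $y$. Test every nonempty bucket and scan those that fail. Only irregular partners of $x$ are scanned, each at most $m$ times. Report each one at its first failing $j$. ∎

### 2.3. The Low Rank Part

We can now state the decomposition.

**Theorem 1** *The partition determines maps $\Phi,\Psi:[0,1]^d\to\mathbb C^R$, with $R\le e^{2\Lambda/\kappa}$, such that*

a) *$\Phi(x)^\top\Psi(y)=E(x,y)$ for every regular pair;*

b) *the vectors $\Phi(x)$ and $\Psi(y)$ can be computed in time $e^{2\Lambda/\kappa}\mathrm{poly}(\Lambda)$;*

c) *for any pair, the numbers $\Phi(x)^\top\Psi(y)$ and $E(x,y)$ can be computed in time $\mathrm{poly}(\Lambda)$.*

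Part c) is essential. The rank $R$ can be far larger than the saving $e^{\beta\Lambda}$ from Lemma 2, so we cannot afford to pay $R$ for each irregular pair.

**Proof.** For an integer $t$, let $I_{ab,t}$ be the polynomial of degree at most $2w$ that agrees with $S\mapsto\exp(\zeta2^{-a-b}S)$ at the integers $t-w,\dots,t+w$. Define
$$P(x,y)=T(\zeta\rho)\prod_{a,b=1}^L I_{ab,\,mS^1_{ab}}(S_{ab}).$$
For a regular pair, summing (3) over $j$ gives $|S_{ab}-mS^1_{ab}|\le w$. Each $S_{ab}$ is then an interpolation node, so $P(x,y)=E(x,y)$. Both $P$ and $E$ can be evaluated from their definitions in time $\mathrm{poly}(\Lambda)$. It remains to factor $P$.

Let $\tau(y)$ denote the digits of $y$ on block 1, and let $\xi(y)=(y^1,\dots,y^L,\hat y)$. The integers $S^1_{ab}$ depend only on $x$ and $\tau(y)$. For fixed $x$, both $\rho$ and the $S_{ab}$ are linear in $\xi(y)$. Hence
$$P(x,y)=p_{x,\tau(y)}(\xi(y)),$$
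where $p_{x,\tau}$ is a polynomial of degree at most $q+2wL^2\le2q$ in $V=(L+1)d$ variables.

By (1), $V\le6h\Lambda\le6h^2q$. By (1) and (2), the number of monomials of degree at most $2q$ is
$$\binom{V+2q}{2q}\le\left(e(3h^2+1)\right)^{2q}\le(9h^2)^{4\Lambda/h}\le e^{\Lambda/\kappa}.$$

Index the features by pairs $(\tau,\mu)$, where $\tau$ is a digit pattern on block 1 and $\mu$ is such a monomial. Let $\Phi(x)_{\tau,\mu}$ be the coefficient of $\mu$ in $p_{x,\tau}$, and let
$$\Psi(y)_{\tau,\mu}=\mathbb I[\tau(y)=\tau]\,\mu(\xi(y)).$$
Then $\Phi(x)^\top\Psi(y)=P(x,y)$, which proves a) and c). The bound on $R$ follows from (4).

Finally, $p_{x,\tau}$ is a product of univariate polynomials in linear forms. Horner's rule expands it using at most $2q$ multiplications by a linear form, each costing $e^{\Lambda/\kappa}\mathrm{poly}(\Lambda)$. Doing this for every $\tau$ gives $\Phi(x)$, and $\Psi(y)$ is computed entry by entry. This proves b). ∎

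## 3. Analyzing the Cost of Kernel Sums

### 3.1. Evaluating a Dictionary

Let $k(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$. Rescaling the points, we may take $\sigma=1$. We assume that all stored points and query points are chosen independently of the random choices inside the data structure. The weights may depend on its earlier answers.

To apply Theorem 1 to unbounded data, cut $\mathbb R^d$ into cubic cells of side $\ell=5\kappa^2$, using a uniformly shifted grid. Call a cell $Q$ *near* $x$ if $\mathrm{dist}(x,Q)^2\le2\Lambda$.

**Lemma 4** *If $d\le\Lambda$, the expected number of cells near any fixed point is at most $e^{\Lambda/\kappa}$.*

**Proof.** Let $t=1/(4\kappa)$. The number of near cells is at most $e^{2t\Lambda}\sum_Qe^{-t\,\mathrm{dist}(x,Q)^2}$. The sum factors over the coordinates. The factors are independent, and each has expectation
$$\frac1\ell\int_{\mathbb R}e^{-t\,\mathrm{dist}(u,[0,\ell])^2}du=1+\frac{\sqrt{\pi/t}}{\ell}\le1+\frac1{2\kappa}.$$
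The expected number is thus at most $e^{\Lambda/2\kappa}e^{d/2\kappa}\le e^{\Lambda/\kappa}$. ∎

The near cells can be listed in time $\mathrm{poly}(d)$ each, by choosing their coordinates one at a time. Every partial choice within the distance budget can be completed, by staying in the cell of $x$ in the remaining coordinates.

**Theorem 2** *For every $c\ge2$ and $\gamma\in(0,\frac12]$ there is an $\varepsilon>0$ with the following property. If $d\le c\ln n$, then a dictionary of up to $n$ points of $\mathbb R^d$, with real weights $\alpha_y$, can be maintained so that*

a) *inserting a point or changing a weight takes expected time $O(n^\gamma)$;*

b) *a query $x$ is answered in expected time $O(n^{1-\varepsilon})$;*

c) *the answer is $\sum_y\alpha_y\tilde k(x,y)$, where $\tilde k$ is a symmetric function, fixed at initialization, that always satisfies $|\tilde k-k|\le n^{-c}$.*

*For fixed $\gamma$, one may take $\varepsilon=\Omega\left((c\ln c)^{-7}\right)$.*

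**Proof.** Put $\Lambda=c\ln n$, $\kappa=\lceil4c/\gamma\rceil$ and $\zeta=\ell^2=25\kappa^4$. Then $e^{\Lambda/\kappa}\le n^{\gamma/4}$.

Let $x$ and $y$ lie in cells $Q$ and $Q'$ with lower corners $z$ and $z'$. Write $x=z+\ell x'$ and $y=z'+\ell y'$, where $x',y'\in[0,1)^d$. Expanding the square gives
$$k(x,y)=u_{Q'}(x)\,v_Q(y)\,e^{\zeta\langle x',y'\rangle},$$
where
$$u_{Q'}(x)=e^{-\|x-z'\|^2/2},\qquad v_Q(y)=e^{\ell\langle z-z',y'\rangle-\ell^2\|y'\|^2/2}.$$

If $Q$ is near $y$ and $Q'$ is near $x$, set $\tilde k(x,y)=u_{Q'}(x)v_Q(y)E(x',y')$. This equals $k(x,y)e^{-\zeta\langle x',y'\rangle}E(x',y')$, so it is symmetric, and it is within $e^{-\Lambda}$ of $k(x,y)$ by Lemma 1. Otherwise set $\tilde k(x,y)=0$. In that case $\|x-y\|^2>2\Lambda$, so $k(x,y)<e^{-\Lambda}$. Thus $\tilde k$ has the properties in c).

For each ordered pair of cells $(Q,Q')$, keep a table of the stored points $y\in Q'$ for which $Q$ is near $y$. Only nonempty tables are created, and they are kept in a search tree. A table holds its points $y'$ in the structure of Lemma 3, together with the vector
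$$U_{Q,Q'}=\sum_y\alpha_yv_Q(y)\Psi(y').$$
An update at $y$ changes one table for each cell near $y$. By Lemma 4 and Theorem 1 b), its expected cost is $e^{3\Lambda/\kappa}\mathrm{poly}(\Lambda)=O(n^\gamma)$.

For a query $x\in Q$, visit the tables $(Q,Q')$ with $Q'$ near $x$. From each one, add
$$u_{Q'}(x)\Big[\Phi(x')^\top U_{Q,Q'}+\sum_{y:\,(x',y')\text{ irregular}}\alpha_yv_Q(y)\left(E(x',y')-\Phi(x')^\top\Psi(y')\right)\Big].$$
By Theorem 1 a), the total is $\sum_y\alpha_y\tilde k(x,y)$.

Apart from the irregular points, the expected cost is again $O(n^\gamma)$. Each stored point lies in at most one visited table, and the coordinate partition is independent of the grid. By Lemma 2, the expected number of irregular points is therefore $O(n^{1-c\beta})$. Each costs $\mathrm{poly}(\log n)$, by Lemma 3 and Theorem 1 c).

Hence b) holds with $\varepsilon=c\beta/2=c/(64\kappa L^7)$. Since $L=O(\kappa\ln\kappa)$, this has the stated order. ∎

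**Remark 1** *The theorem extends to mixtures $k(x,y)=\int e^{-t\|x-y\|^2}d\nu(t)$, where the probability measure $\nu$ puts mass $O(B^{-a})$ outside $[1/B,B]$ for some $a>0$. This includes the Laplace, Matérn and rational quadratic kernels.*

*Indeed, up to mass $n^{-c-1}$, the measure lies on $O(\log n)$ intervals $[b,2b]$. For $r\ge0$, the function $t\mapsto e^{-tr}$ is bounded by 1 on the right half plane. Its Taylor polynomial of degree $p$ at $3b/2$ thus has error at most $3^{-p}$ on $[b,2b]$. Take $p=O(\log n)$, and replace $\nu$ on each interval by $p+1$ atoms with the same moments up to order $p$. This leaves $O(\log^2n)$ Gaussian kernels, to which we apply Theorem 2 with $c+1$.*

### 3.2. Kernel Least Squares

Let $K$ be the Gram matrix of $x_1,\dots,x_n$, and let $b\in\mathbb R^n$ hold the responses. The regularized KLS solution, which also gives the Gaussian process posterior mean, is $\alpha^*=(K+\lambda I)^{-1}b$.

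**Theorem 3** *For every $c\ge2$ there is an $\varepsilon>0$ with the following property. If $d\le c\ln n$ and $\lambda\ge1/n$, then in expected time $O\left((1+\lambda^{-1})\,n^{2-\varepsilon}\right)$ one can compute $\alpha$ such that*
$$\|\alpha-\alpha^*\|\le n^{-c}\|\alpha^*\|$$
*with probability at least $1-1/n$.*

**Proof.** We may assume that $n$ is large. Apply Theorem 2 with $c+3$ and $\gamma=\frac12$. The matrix $\tilde K$ of $\tilde k$ is symmetric, and $\|\tilde K-K\|\le n^{-c-2}\le\lambda n^{-c-1}$.

Put $H=\tilde K+\lambda I$ and $\alpha^\circ=H^{-1}b$. Then $H\succeq\frac\lambda2I$ and $H_{ii}\le2+\lambda$, and the condition number of $H$ is at most $5n^2$. Moreover,
$$\|\alpha^\circ-\alpha^*\|=\|H^{-1}(K-\tilde K)\alpha^*\|\le2n^{-c-1}\|\alpha^*\|. \tag{5}$$

Starting from $\alpha=0$, run randomized coordinate descent (Leventhal and Lewis, 2010). A step draws $i$ uniformly, computes $r_i=b_i-(H\alpha)_i$, and adds $r_i/(2+\lambda)$ to $\alpha_i$. This takes one query and one weight change.

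Write $g=\alpha^\circ-\alpha$, so that $r=Hg$. A step lowers $g^\top Hg$ by at least $r_i^2/(2+\lambda)$, and
$$\mathbb E\,r_i^2=\frac{\|Hg\|^2}{n}\ge\frac{\lambda}{2n}\,g^\top Hg .$$
After $O((1+\lambda^{-1})n\log n)$ steps, the expectation of $g^\top Hg$ is therefore at most $n^{-2c-6}$ times its initial value. Since $\|\alpha^\circ\|\le2\|\alpha^*\|$, this gives $\mathbb E\|g\|^2\le20n^{-2c-4}\|\alpha^*\|^2$.

By Markov's inequality, $\|g\|\le\frac12n^{-c}\|\alpha^*\|$ except with probability $80n^{-4}$. Combine this with (5), and decrease $\varepsilon$ to absorb the logarithm. ∎

Theorem 2 answers queries one at a time, so it also applies to online learning.

**Corollary 1** *Let $c\ge2$, $d\le c\ln n$, $|b_t|\le1$ and $\eta\in(0,1]$. Consider the kernel least mean squares rule*
$$f_0=0,\qquad f_t=f_{t-1}+\eta\,(b_t-f_{t-1}(x_t))\,k(x_t,\cdot).$$
*Its first $n$ predictions can be computed online to within $n^{-c}$, in expected time $O(n^{1-\varepsilon})$ each, for some $\varepsilon=\varepsilon(c)>0$.*

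**Proof.** Run the rule using Theorem 2 with $c+3$ for the evaluations, and call the iterates $\tilde f_t$. The linear part of the update is a contraction in the reproducing kernel Hilbert space.

As long as all evaluation errors are at most 1, we have $\|\tilde f_t\|\le2t$, and the $t$-th weight is at most $2t$ in absolute value. The next error is then at most $n^2\cdot n^{-c-3}$. By induction, this bounds every evaluation error. Hence $\|\tilde f_{t-1}-f_{t-1}\|\le(t-1)n^{-c-1}$, and the $t$-th prediction is off by at most $tn^{-c-1}$. ∎

### 3.3. Imaginary Exponents and Maximum Satisfiability

The number of clauses of width at most five satisfied by an assignment is an integer polynomial of degree at most five. We compute the distribution of its values from kernel sums with $\zeta=2\pi i$. The coefficients may be large, but phases can be reduced modulo $2\pi$, which keeps $\kappa$ an absolute constant.

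**Theorem 4** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $F$ be a multilinear polynomial of degree at most five in $N$ variables, with integer coefficients whose absolute values sum to at most $W\ge 1$. A randomized algorithm that never errs computes all the counts*
$$\left|\{z\in\{0,1\}^N:F(z)=t\}\right|$$
*in expected time $O\left(\mathrm{poly}(W)\,2^{(1-\varepsilon_0)N}\right)$, counting bit operations on a random access machine.*

**Proof.** Let $M=2W+1$, with $W$ an integer, and write $\mathrm e(t)=e^{2\pi it}$. For $0\le p<M$, put
$$Z_p=\sum_z\mathrm e(pF(z)/M).$$
For $|t|\le W$, the required count is $M^{-1}\sum_p\mathrm e(-pt/M)Z_p$. Since the counts are integers, it suffices to compute each $Z_p$ to within $1/4$. Fix $p$, and assume that $N$ is large.

*Splitting the variables.* Let $r=2$ if $\deg F\le3$, and $r=3$ otherwise. We may assume that $r$ divides $N$, since a dummy variable only doubles the counts. Split $z$ into groups $z_1,\dots,z_r$ of equal size, and let $z_{-j}$ denote all groups except the $j$-th.

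Since $\deg F<2r$, every monomial has at most one variable in some group. Assigning each monomial to such a group gives
$$F(z)=\sum_{j=1}^r\Big(A_j(z_{-j})+\langle B_j(z_{-j}),z_j\rangle\Big),$$
where $A_j$ is an integer and $B_j$ is an integer vector. Let $a_j=\mathrm e(pA_j/M)$, and let $x_j\in[0,1)^{N/r}$ be the fractional part of $pB_j/M$. Both depend only on $z_{-j}$. Because $z_j$ is integral, the summand of $Z_p$ is
$$G(z)=\prod_{j=1}^ra_j\,e^{2\pi i\langle x_j,z_j\rangle}.$$

Apply Theorem 1 with $\kappa=200$, $\Lambda=N$ and $\zeta=2\pi i$, so that $R\le e^{N/100}$. Define
$$\tilde G(z)=\prod_{j=1}^ra_j\,\Phi(x_j)^\top\Psi(z_j).$$
Call $z$ irregular if some pair $(x_j,z_j)$ is irregular. For every other $z$, Lemma 1 gives $|G(z)-\tilde G(z)|\le(1+e^{-N})^3-1\le4e^{-N}$. Therefore
$$\sum_z\tilde G(z)+\sum_{z\text{ irregular}}\left(G(z)-\tilde G(z)\right) \tag{6}$$
is within $4(2/e)^N$ of $Z_p$, whichever partition was drawn.

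*The first sum.* Expanding the inner products turns it into $R^r$ sums of the form
$$\sum_z\prod_{j=1}^r g_j(z_{-j})\,\psi_j(z_j).$$
Here $g_j$ is a coordinate of $a_j\Phi(x_j)$, and $\psi_j$ is a coordinate of $\Psi$. All these functions can be tabulated in time $2^{2N/3}e^{N/100}\mathrm{poly}(N)$.

For $r=2$, each sum is the product of a sum over $z_1$ and a sum over $z_2$, and costs $O(2^{N/2})$ operations. For $r=3$, each sum is the trace of a product of three matrices of order $2^{N/3}$. This costs $O(7^{N/3})$ operations (Strassen, 1969). Since $7^{1/3}e^{0.03}<2^{0.98}$, the first sum costs $O(2^{0.98N})$ in both cases.

*The second sum.* Store $\{0,1\}^{N/r}$ as in Lemma 3. For each $j$ and each value of $z_{-j}$, list the $z_j$ for which $(x_j,z_j)$ is irregular. Keep each $z$ only at its first irregular index. By Theorem 1 c), its term can be evaluated in polynomial time. By Lemmas 2 and 3, the expected cost is
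$$\left(2^{2N/3}e^{N/100}+2^Ne^{-\beta N}\right)\mathrm{poly}(N),$$
where $\beta>0$ is an absolute constant.

*Precision.* The vectors $x_j$ are rational, so their digits and the tests (3) are exact. The only irrational inputs are the values of $\mathrm e(\cdot)$, the coefficients $\zeta^j/j!$, and the values prescribed at the interpolation nodes. Round their real and imaginary parts to multiples of $2^{-N^2}$, and use the same rounded $\tilde G$ in both sums of (6).

At an irregular $z$, the two occurrences of $\tilde G(z)$ cancel exactly, leaving the rounded $G(z)$. At a regular $z$, each interpolating polynomial is evaluated at a node, so the term changes by at most $2^{-N^2+O(N\log N)}$. The total error remains below $1/4$. All further arithmetic is exact, on complex rationals with a common denominator and $\mathrm{poly}(N,\log W)$ bits.

Repeating this for the $M$ values of $p$ proves the theorem with $\varepsilon_0=\beta$. ∎

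**Corollary 4** *For an absolute $\varepsilon>0$, MAX-5-SAT on $N$ variables can be solved, and its optimal assignments counted, in expected time $O((2-\varepsilon)^N)$. The clauses may carry integer weights of size $\mathrm{poly}(N)$. For MAX-3-SAT and MAX-CUT, the algorithm does not use fast matrix multiplication.*

## 4. Discussion

In logarithmic dimension, a dictionary can always be evaluated polynomially faster than it can be read. We comment on the assumptions, on related methods, and on possible improvements.

### 4.1. On the Assumptions

The dependence of $\varepsilon$ on $c$ in Theorem 2 is probably unavoidable. Under the Strong Exponential Time Hypothesis (SETH), for every $\varepsilon>0$ there is a $c$ for which the following task cannot be done in time $O(n^{2-\varepsilon})$: evaluate an $n$-term Gaussian expansion at $n$ points in dimension $c\log n$, to error $n^{-c}\|\alpha\|_1$ (Backurs et al., 2017; Aggarwal and Alman, 2022). Theorem 2 gives the complementary statement, that every $c$ admits some $\varepsilon>0$.

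Theorem 3 is subquadratic when $\lambda\ge n^{-\varepsilon/2}$. This covers Gaussian process regression with constant noise, but not noiseless interpolation.

Theorem 4 refutes the hypothesis that randomized algorithms for MAX-3-SAT need time $2^{(1-o(1))N}$. Hardness of MAX-3-SAT has been used as a basis for conditional lower bounds (e.g., Lincoln et al., 2018). The theorem does not contradict SETH, which concerns unbounded clause width.

### 4.2. Comparison with Earlier Methods

Hashing methods for kernel sums work in any dimension, but their cost is polynomial in the inverse accuracy. They also need nonnegative weights (Charikar et al., 2020; Shah et al., 2025) or a sparsity condition on $K$ (Indyk et al., 2025). General high accuracy solvers for KLS take time $\tilde O(n^2+d_\lambda^\omega)$, where $d_\lambda$ is the effective dimension and $\omega$ is the matrix multiplication exponent (Dereziński et al., 2025). Chan (2017) obtained sublinear query time in dimension $c\log n$ for a different problem, orthogonal range searching.

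Several of our ingredients are known. Estimating a Boolean sum from a sample of coordinates, and interpolating in a window around the estimate, is due to Alman and Williams (2015). Alman and Williams (2017) used such polynomials to write matrices as low rank plus sparse. Bucketing by sampled coordinates goes back to Indyk and Motwani (1998). Rounding to a grid with a Taylor correction is standard for nonuniform Fourier transforms (Anderson and Dahleh, 1996). Splitting the variables into three groups is from Williams (2005), and Alman et al. (2016) applied probabilistic polynomials to MAX-3-SAT and MAX-4-SAT.

Interpolation alone would need a growing number of digits, and its saving in the exponent would then tend to zero. Here the Taylor factor supplies exponential accuracy from a constant number of digits. It raises the rank, but it adds no irregular pairs, and Theorem 1 c) keeps the cost of correcting those pairs independent of the rank.

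### 4.3. On Strengthening the Bound

The results are asymptotic, and the algorithms are not practical as stated. The constant $\varepsilon_0$ given by our proof is below $10^{-30}$, and Theorem 4 uses exponential space. We have not tried to optimize either, nor the rate $(c\ln c)^{-7}$ in Theorem 2.

The proof of Theorem 4 stops at degree five. At degree six it needs four groups of variables. The first sum in (6) then becomes a weighted count of tetrahedra in a 3-uniform hypergraph, for which we know no polynomial saving. Whether MAX-SAT admits a $(2-\varepsilon)^N$ algorithm for every fixed clause width is left open.
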